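\documentclass[twoside,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Unbiased phylogenetic inference]{The sequence length required for exactly unbiased phylogenetic inference from sub-flattenings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call a phylogenetic method unbiased if every tree whose sub-flattening rank conditions hold for the site pattern distribution is a most probable output.
Under the general Markov model such a method never favours a wrong tree over the true one, and it returns all resolutions of a multifurcating tree with equal probability, however long the branches are.
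We construct a randomized polynomial-time unbiased method and determine how many sites unbiased methods need to recover the tree.
For $L$ taxa, trees of bounded depth, state frequencies bounded below, and edge lengths between $f$ and a constant, the answer is of order
\[
f^{-2}\log L+f^{-1}L+L\log L.
\]
The first term is needed by every method.
The lower bound for the other two uses unbiasedness on all distributions satisfying the rank conditions, including those outside the general Markov model.
Without the restriction on depth, polynomially many sites still suffice.
\end{abstract}
\maketitle

\section{Introduction}

A phylogenetic method can fail because the alignment carries too little signal, or because the method has preferences of its own.
The best known preference is long-branch attraction, the tendency to join rapidly evolving lineages whether or not they are related \cite{fel}.
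Using a consistent method does not remove it.
At finite sequence length, likelihood and Bayesian methods can favour particular topologies even when the model is correct \cite{parks,susko}.

Algebraic methods offer a way of approaching this problem, because they rest on identities which hold for all values of the parameters.
For the general Markov model the basic identities are rank conditions on flattenings \cite{ar,erik}.
Sumner \cite{sumner} showed that the flattenings can be replaced by ``sub-flattenings'', whose size is only quadratic in the number of taxa.
He left open how to use the rank conditions in a statistically justified way.
The difficulty is that an identity which is exact for the distribution need not give an impartial decision from a sample.
Bias has since been studied for quartet methods \cite{sthj}, and rank-based scores have been examined on larger trees \cite{akr,stevenson}.

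In this paper we impose impartiality on the decision itself.
We require that any tree which satisfies the rank conditions be a most probable output, exactly and for every site pattern distribution.
Guessing at random meets this requirement.
The question is whether an accurate method can meet it, and how much data it then needs.

We give a randomized polynomial-time method which does.
Consider trees on $L$ taxa with bounded depth, state frequencies bounded below, and edge lengths between $f$ and a constant.
On these trees the method succeeds with high probability from a number of sites of order
\begin{equation}\label{eq:rate}
\frac{\log L}{f^2}+\frac{L}{f}+L\log L,
\end{equation}
and no method meeting the requirement needs fewer, up to a constant factor.
The assumptions on the tree enter only the guarantee of success; unbiasedness holds without them.
Unconstrained methods need just the first term of (\ref{eq:rate}).
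Thus exact unbiasedness costs only a constant factor when $f\le(\log L)/L$, and it costs a factor of order $L$ when $f$ is constant.

In \S\ref{sec:back} we recall the sub-flattenings, define unbiasedness and describe earlier work.
In \S\ref{sec:main} we give the construction and state the sequence length bounds.
In \S\ref{sec:disc} we discuss their limits.
The appendices contain the proofs of the bounds.

\section{Background}\label{sec:back}

We consider $L\ge4$ taxa and $k\ge2$ states.
Let $\TT$ be the set of the $(2L-5)!!$ unrooted binary trees on the taxa.
A general Markov model on $\T\in\TT$ consists of a distribution at a root vertex and a Markov matrix, with unit column sums, on each edge.
The root may be moved to any vertex.
An alignment consists of $N$ independent sites drawn from a distribution $P$ on $\{1,\ldots,k\}^L$.
A \emph{method} is a rule, possibly randomized, which assigns a tree in $\TT$ to each alignment.
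We write $\beta_P(\T)$ for the probability that it returns $\T$.

For a set $A$ of taxa and a site pattern $x$, let $u_A(x)$ be the vector with entries $\mathbf 1[x_a=i]$, for $a\in A$ and $i<k$, followed by a final entry $1$.
For disjoint $A$ and $B$ the \emph{sub-flattening} is
\[
\Sub_{A|B}(P)=\E_P\,[u_Au_B^T].
\]
This is the matrix of \cite{sumner} for one choice of the similarity transformation used there, and its rank does not depend on that choice.
It involves only the pairwise marginals of $P$.

\begin{mydef}
A distribution $P$ \emph{fits} $\T$ if $\Sub_{A|B}(P)$ has rank at most $k$ for every split $A|B$ of $\T$.
A method is \emph{unbiased} if
\[
\beta_P(\T)\ge\beta_P(\T')
\]
for every distribution $P$, every tree $\T$ that $P$ fits, and every $\T'\in\TT$.
\end{mydef}

Every distribution arising on $\T$ under the general Markov model fits $\T$, since $u_A$ and $u_B$ are independent given the state at one end of the edge for $A|B$.
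A distribution arising on a multifurcating tree fits all its binary resolutions, and an unbiased method must return them with equal probability.
On a four-taxon star with two long and two short branches, for example, it joins the long branches with probability exactly $1/3$.
Randomization cannot be avoided, because a point mass fits every tree.

To speak of accuracy we must restrict the parameters.
For vertices $v,w$, let $J_{vw}$ be the joint distribution matrix of their states, and let $\Pi_v$ be the diagonal matrix of state frequencies at $v$.
The paralinear distance
\[
t(v,w)=-\log\frac{|\det J_{vw}|}{\sqrt{\det\Pi_v\det\Pi_w}}
\]
is non-negative and additive along paths \cite{lake,steel94}, and we use it to measure edge lengths.
A tree has \emph{depth} at most $D$ if from every internal vertex, in each of the three directions, some leaf can be reached within $D$ edges.
Every tree has depth at most $1+\log_2L$.

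\begin{mydef}
Fix $g>0$ and $0<\pi_0\le1/k$.
For $0\le f\le\min(g,1)$ and an integer $D\ge2$, let $\MM(f,D)$ be the class of general Markov models on binary trees of depth at most $D$ in which every edge has length in $[f,g]$ and every state has frequency at least $\pi_0$ at every vertex.
\end{mydef}

The letters $C$ and $c$ denote positive constants which depend only on $k,g,\pi_0$ and may change from line to line.
Running times count real arithmetic operations, including exponentials, logarithms and uniform random draws.

We use one result from the literature on fast convergence, which began with \cite{essw}.
There are absolute constants $c_0,C_0$ and a polynomial-time algorithm with the following property \cite{mossel,dmr}.
It recovers a binary tree of depth at most $D$, with edge lengths in $[f,g]$, from estimates of the leaf distances which are within $c_0f$ of the truth whenever the true or the estimated distance is below $C_0gD$.
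On $\MM(f,D)$ the quantity $e^{-t(a,b)}$ is a Lipschitz function of $J_{ab}$, so it is enough to estimate all pairwise marginals to within $C^{-D}f$.
By Hoeffding's inequality,
\begin{equation}\label{eq:pilot}
C^Df^{-2}\log(L/\delta)
\end{equation}
sites therefore suffice to recover the tree with probability $1-\delta$.
This carries no guarantee about bias.

The requirement that the truth be a most probable output is Lehmann's notion of unbiasedness \cite{lehmann} for zero--one loss.
Steel and Sz\'ekely \cite{ss} studied a strict version of it with phylogenetic applications in mind, and they identified the $f^{-2}$ dependence of sequence length on a short edge.
Sumner, Taylor, Holland and Jarvis \cite{sthj} constructed unbiased estimators of Markov invariants for binary quartets; there the unbiased quantity is a score, rather than the choice of tree.
McCormack \cite{mcc} characterized the multinomial hypotheses which have non-trivial unbiased tests, and these include all hypotheses defined by polynomial equations.
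Here we must choose among superexponentially many such hypotheses from one sample of polynomial size.

\section{Unbiased inference}\label{sec:main}

We group the sites into \emph{blocks} of $k+1$.
Given a quartet split $ab|a'b'$, choose $k+1$ coordinates $I$ of $u_{\{a,b\}}$ and $k+1$ coordinates $I'$ of $u_{\{a',b'\}}$.
For a block $(x^1,\ldots,x^{k+1})$ put
\begin{equation}\label{eq:witness}
h=\pm\frac{1}{((k+1)!)^2}\,
\det\big[u_{\{a,b\}}(x^j)_I\big]_{j}\;
\det\big[u_{\{a',b'\}}(x^j)_{I'}\big]_{j}.
\end{equation}
We call any such function a \emph{witness against} $ab|a'b'$.
It satisfies $|h|\le1$.
Expanding the determinants shows that $(k+1)!\,\E_Ph$ is, up to sign, the $(I,I')$ minor of $\Sub_{ab|a'b'}(P)$.
Hence $\E_Ph=0$ whenever $P$ fits a tree displaying $ab|a'b'$.

From witnesses it is easy to build non-negative scores, one for each tree, whose expectations are largest at the trees that $P$ fits.
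The obstacle is turning scores into probabilities.
Dividing by the number of trees destroys accuracy, while dividing by the observed total changes the expectations.

We avoid both by multiplying every score by a common indicator $G$, computed on separate blocks, and then averaging over rearrangements of the blocks.
Averaging leaves the expectations unchanged, but it makes the scores of the unwanted trees small on \emph{every} alignment.
The ingredients are a betting martingale (see \cite{wr}), the use of a square to obtain unbiasedness (see \cite{mcc}), and the exchange of two samples familiar from \cite{vc}.
We write $\av{\cdot}$ for an average over $n$ blocks.

\begin{thm}\label{thm:engine}
Let $\TT_0\subseteq\TT$ be non-empty and let $0<\epsilon<1$.
For each $\T\notin\TT_0$ let $q_\T>0$, with $\sum q_\T\le\epsilon$, and let $Y_\T$ be a function of a block such that $|Y_\T|\le1/12$ and $\E_PY_\T=0$ whenever $P$ fits $\T$.
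Let $G$ be a $\{0,1\}$-valued function of $n$ blocks such that $G=1$ implies
\begin{equation}\label{eq:evidence}
n\av{Y_\T-10Y_\T^2}\ge\log(2/q_\T)\qquad\text{for all }\T\notin\TT_0.
\end{equation}
Then there is an unbiased method on $3n$ blocks whose output, for every $P$, lies in $\TT_0$ with probability at least $(1-\epsilon)\E_PG$.

If $\TT_0$ is a single tree, the method requires at most one draw from the weights $q_\T$, one evaluation of $G$, $3n$ evaluations of one $Y_\T$, and $O(n+L)$ further operations.
\end{thm}

\begin{proof}
For numbers $y_1,\ldots,y_n$ of modulus at most $1/12$, define
\[
\eta_0=0,\qquad \eta_j=\eta_{j-1}+(1-\eta_{j-1}^2)y_j .
\]
At step $j$ the numbers $1-\eta$ and $1+\eta$ are multiplied by $1-(1+\eta_{j-1})y_j$ and $1+(1-\eta_{j-1})y_j$ respectively.
Both factors are positive, so $|\eta_j|<1$.
Since $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, the logarithm of $(1-\eta)/(1+\eta)$ increases by at most $-2y_j+4y_j^2$.
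Therefore
\begin{equation}\label{eq:eta}
1-\eta_n\le\sqrt{\frac{1-\eta_n}{1+\eta_n}}\le\exp\sum_j(-y_j+2y_j^2).
\end{equation}
If the $y_j$ are independent with mean zero, then $\E\eta_n=0$.

Arrange the blocks in three rows and $n$ columns, and compute $G$ on the first row.
For $\T\notin\TT_0$, let $y_{ij}$ be the value of $Y_\T$ in row $i$ and column $j$.
Let $\eta^{(2)}$ and $\eta^{(3)}$ be the values of $\eta_n$ obtained from the second and third rows, and set
\[
a_\T=1-\eta^{(2)}\eta^{(3)}\ge0 .
\]
For $\T\in\TT_0$ set $a_\T=1$.
Let $b_\T$ be the average of $Ga_\T$ over the $6^n$ ways of permuting the blocks within each column.
Because the blocks are independent and identically distributed, $\E_Pb_\T=\E_PG$ for $\T\in\TT_0$, and otherwise
\[
\E_Pb_\T=\big(1-(\E_P\eta^{(2)})^2\big)\,\E_PG .
\]
In all cases,
\begin{equation}\label{eq:max}
\E_Pb_\T\le\E_PG,\quad\text{with equality if $P$ fits $\T$.}
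\end{equation}

We next show that $b_\T\le q_\T$ on every alignment, for $\T\notin\TT_0$.
We have $a_\T\le(1-\eta^{(2)})+(1-\eta^{(3)})$.
Combining this with (\ref{eq:evidence}) and (\ref{eq:eta}) gives
\begin{equation}\label{eq:dom}
Ga_\T\le q_\T\,\frac{R_2+R_3}{2},\qquad
R_i=\prod_{j=1}^n\exp\big(y_{1j}-10y_{1j}^2-y_{ij}+2y_{ij}^2\big).
\end{equation}
Write $y=y_{1j}$ and $z=y_{ij}$.
The average of the $j$th factor over the exchange of $y$ and $z$ is
\[
e^{-4(y^2+z^2)}\cosh\big((y-z)(1-6(y+z))\big)\le e^{-4(y^2+z^2)+2(y-z)^2}\le1,
\]
where we used $|1-6(y+z)|\le2$ and $\cosh w\le e^{w^2/2}$.
The columns are permuted independently, so $R_i$ has average at most $1$, and $b_\T\le q_\T$.

It follows that the numbers $(1-\epsilon)b_\T/|\TT_0|$ sum to at most $(1-\epsilon)(1+\epsilon)\le1$.
The method returns each $\T$ with this probability, and with the remaining probability returns a uniformly random tree.
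It is unbiased by (\ref{eq:max}), and its output lies in $\TT_0$ with probability at least $(1-\epsilon)\E_PG$.

When $\TT_0=\{\T_0\}$, the averages need not be computed.
Select $\T_0$ with probability $1-\epsilon$ and each other $\T$ with probability $(1-\epsilon)q_\T$.
If $\T_0$ is selected, permute each column uniformly and accept if $G=1$.
If another $\T$ is selected, choose $i\in\{2,3\}$ uniformly and draw the permutations, column by column, from the product sub-probability measure $6^{-n}R_i$.
Then accept with probability $2Ga_\T/(q_\T(R_2+R_3))$, which is at most $1$ by (\ref{eq:dom}).
Each tree is accepted with probability exactly $(1-\epsilon)b_\T$.
If a draw fails or nothing is accepted, return a uniformly random tree.
\end{proof}

We apply the theorem with $\TT_0$ chosen from an independent part of the alignment.
The resulting method is unbiased conditionally on that part, however poor the choice, and so it is unbiased overall.
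For efficiency, trees close to the preliminary estimate receive large weights $q_\T$, while distant trees are opposed by sums of many nearly uncorrelated witnesses.
This leads to the main result.

\begin{thm}\label{thm:upper}
Let $0<f\le\min(g,1)$, $D\ge2$ and $0<\delta<1$, and suppose that
\[
N\ge C^D\left(\frac{\log(L/\delta)}{f^2}+\frac Lf+L\log L\right).
\]
Then there is an unbiased method on $N$ sites, running in time polynomial in $N$ and $L$, which returns the true tree with probability at least $1-\delta$ under every model in $\MM(f,D)$.
\end{thm}

The method is given $f,D,\delta$ and the fixed constants.
Taking $D=\lfloor1+\log_2L\rfloor$ covers all binary trees with a sequence length polynomial in $L$, $1/f$ and $\log(1/\delta)$.
The construction can also retain the long edges when other edges are too short to resolve.
For this variant we make no claim about running time.

\begin{cor}\label{cor:partial}
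With $f,D,\delta$ as above, suppose that $N\ge C^Df^{-2}(L\log L+\log(1/\delta))$.
Then there is an unbiased method on $N$ sites which, under every model in $\MM(0,D)$, returns with probability at least $1-\delta$ a tree containing all true splits whose edges have length at least $f$.
\end{cor}

Both statements are proved in Appendix~\ref{app:upper}.
For fixed $D$ and $\delta\le1/2$, none of the three terms in Theorem~\ref{thm:upper} can be improved.

\begin{thm}\label{thm:lower}
Let $L\ge40$, $0<f\le\min(g,1)$ and $D\ge2$.
Suppose a method on $N$ sites returns the true tree with probability at least $1/2$ under every model in $\MM(f,D)$.
\begin{enumerate}[(i)]
\item In all cases, $N\ge cf^{-2}\log L$.
\item If the method is unbiased, then $N\ge c\,(L/f+L\log L)$.
\item Let $2\le r\le L$. If the output is uniform on $\TT$ whenever all $r$-taxon marginals of $P$ are uniform, then $N\ge cL/r$.
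\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}.
Part (i) is a standard bound, included for completeness.
Part (iii) shows that a linear cost remains if the guarantee of impartiality is based on quartets, or on marginals of any other fixed order, in place of pairs.

\section{Discussion}\label{sec:disc}

The sub-flattenings contain enough algebraic information to select a tree accurately and with no preference for a wrong tree over the true one.
The guarantee needs no lower bound on edge lengths, no upper bound, and no invertibility of the Markov matrices.
It therefore covers the parameter values at which long-branch attraction is of most concern.

The result has limits.
Our definition permits a wrong tree to tie with the true one, and it does not require two wrong trees to be equally probable.
When the data do not support the preliminary tree, the method of Theorem~\ref{thm:upper} does little more than guess, although Corollary~\ref{cor:partial} shows that this behaviour is not forced.
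The constants are large, the dependence on depth has not been optimized, and we have not tested the method on data.

The main question left open concerns methods required to be unbiased only on distributions arising under the general Markov model.
Theorem~\ref{thm:upper} applies to them, and at bounded depth it is optimal for $f\le(\log L)/L$ by Theorem~\ref{thm:lower}(i).
However, the proof of Theorem~\ref{thm:lower}(ii) uses distributions which merely share their sub-flattenings with that model.
For constant $f$ and $D$, the requirement under the weaker definition thus lies between $\log L$ and $L\log L$.
By Theorem~\ref{thm:lower}(iii), a method using $o(L)$ sites would have to exploit constraints on unboundedly many taxa at once.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:partial}}\label{app:upper}

We first estimate the means and correlations of the witnesses.
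We then show that a tree opposed by few witnesses, or only by weak ones, has a short description.
Representative leaves are used as in \cite{essw}.
Balancing the number of alternative trees against the number of separate tests which refute them follows the strategy of Roch and Sly \cite{rs}.

\begin{mydef}
Fix a tree $\T_0$ of depth at most $D$.
A \emph{close pair} consists of two leaves at most $2D$ edges apart in $\T_0$.
A \emph{probe} $aa'|bb'$ consists of two close pairs whose paths in $\T_0$ have no common vertex.
Its \emph{bridge} is the path in $\T_0$ joining these two paths.
Two probes are \emph{separated} if the paths of the close pairs of one share no edge with those of the other; their bridges may overlap.
A tree $\T$ \emph{violates} the probe if the paths from $a$ to $a'$ and from $b$ to $b'$ meet in $\T$.
\end{mydef}

A binary tree violates $aa'|bb'$ exactly when it displays one of the two \emph{alternatives} $ab|a'b'$ and $ab'|a'b$.
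For $t\ge0$ we write $t^*=\min(t,1)$.

\begin{lem}\label{lem:moments}
There is $\gamma=C^{-D}\le1$ such that the following hold under every model in $\MM(0,D)$ on $\T_0$.
\begin{enumerate}[(i)]
\item If a probe has a bridge of length $t$, then against each of its alternatives there is a witness $h$ with $\E h\ge\gamma t^*$.
\item If $h_1,h_2$ are witnesses against alternatives of two separated probes, with bridges of lengths $t_1,t_2$, then $|\E h_1h_2|\le4(k+1)(t_1^*+t_2^*)$.
\end{enumerate}
\end{lem}

\begin{proof}
For vertices $v,w$ at distance $t$, put $J=J_{vw}$ and $\Gamma=\Pi_w-J^T\Pi_v^{-1}J$.
The singular values $\sigma_i$ of $K=\Pi_v^{-1/2}J\Pi_w^{-1/2}$ lie in $[0,1]$ and have product $e^{-t}$, so $1-e^{-2t}\le\sum(1-\sigma_i^2)\le2t$.
Since $\Gamma=\Pi_w^{1/2}(I-K^TK)\Pi_w^{1/2}$, we obtain
\begin{equation}\label{eq:trace}
\pi_0t^*/2\le\tr\Gamma\le2t.
\end{equation}

(i) Let the bridge run from $v$, on the path of $a,a'$, to $w$, on the path of $b,b'$.
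Let $M_a,M_{a'}$ be the transition matrices from $v$ to $a,a'$, and $M_b,M_{b'}$ those from $w$ to $b,b'$.
Their determinants have modulus at least $\pi_0^{k/2}e^{-2gD}$, so their inverses have norm at most $C^D$.
For the alternative $ab|a'b'$ consider
\[
\begin{pmatrix}J_{aa'}&J_{ab'}\\J_{ba'}&J_{bb'}\end{pmatrix}
=\begin{pmatrix}M_a\Pi_vM_{a'}^T&M_aJM_{b'}^T\\M_bJ^TM_{a'}^T&M_b\Pi_wM_{b'}^T\end{pmatrix}.
\]
The Schur complement of $J_{aa'}$ is $Z=M_b\Gamma M_{b'}^T$, which has norm at least $C^{-D}t^*$ by (\ref{eq:trace}).
Its row and column sums vanish, so $|Z_{ij}|\ge C^{-D}t^*$ for some $i,j<k$.
Bordering $J_{aa'}$ with this row and column gives the determinant $Z_{ij}\det J_{aa'}$, again of modulus at least $C^{-D}t^*$.
Replacing $\mathbf 1[x_a=k]$ and $\mathbf 1[x_{a'}=k]$ by $1$ does not change this determinant.
It is therefore a minor of $\Sub_{ab|a'b'}$ up to sign, which proves (i).

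(ii) We may assume $t_1,t_2<1$.
Let $h_1$ be a witness against $ab|a'b'$, and root the tree at an end $o$ of the first bridge.
For an edge directed from $v$ to $w$, let $\phi(i)$ be a most probable state at $w$ given state $i$ at $v$.
Writing $X_v$ for the state at $v$,
\[
\Pr\big(X_w\ne\phi(X_v)\big)\le1-\E\sum_j\Pr(X_w=j\mid X_v)^2=\tr\Gamma\le2t(v,w).
\]
On every edge of the two bridges, replace the Markov matrix by the deterministic map $\phi$.
Coupling the two processes shows that the law of a block changes by at most $2(k+1)(t_1+t_2)$ in total variation.
It is thus enough to prove that $\E h_1h_2=0$ in the modified model.

Let $O$ be the component containing $o$ of the union of the bridges.
All states on $O$ are now functions of $X_o$, and the subtrees hanging from $O$ are independent given $X_o$.
The leaves $a,a',b,b'$ lie in four different hanging subtrees.
The edges attaching these four subtrees to $O$ lie on the paths of the close pairs of the first probe.
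By separation, the close pairs of the second probe use none of these edges.
Nor does the second bridge, which is either contained in $O$ or disjoint from it.
The tree spanned by the second probe therefore meets at most one of the four subtrees.
So either the subtrees of $a$ and $b$, or those of $a'$ and $b'$, contain none of its leaves.

Condition on the states of $o$ at the $k+1$ sites of the block.
Two of these states are equal.
Between those two sites, exchange the data in the two subtrees just identified.
This preserves the conditional law and leaves $h_2$ unchanged.
It swaps two columns of one determinant in (\ref{eq:witness}), and so reverses the sign of $h_1$.
Hence $\E h_1h_2=0$.
\end{proof}

\begin{lem}\label{lem:code}
Given $\T_0$, for each $\T\ne\T_0$ one can compute in polynomial time a family $\mathcal F_\T$ of $m\ge1$ probes, a number $\ell\in[1,\log L]$ and a binary word, such that:
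\begin{enumerate}[(i)]
\item $\T$ violates every probe in $\mathcal F_\T$, no two of them share a close pair, and each has a bridge of at least $\ell$ edges;
\item $m\log L\le2L$, and the word has length at most $CDm\ell\log L$;
\item the words form a prefix-free code for $\TT\setminus\{\T_0\}$, decodable in polynomial time.
\end{enumerate}
\end{lem}

\begin{proof}
List the probes violated by $\T$ in decreasing order of the number of edges in their bridges.
Keep a probe if it shares no close pair with those already kept.
Stop when $m_0=\lceil L/\log L\rceil$ have been kept or the list is exhausted.
The kept probes form $\mathcal F_\T$, and we call their $2m$ close pairs \emph{bad}.
Clearly $m\log L\le2L$.
It remains to choose $\ell$ and describe $\T$; descriptions can be made prefix-free at the cost of a constant factor in length.

The \emph{representative} of an internal vertex $v$ of $\T_0$ in a given direction is the nearest leaf in that direction, with ties broken by label.
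Any two of the three representatives of $v$ form a close pair.
If $w$ is an internal neighbour of $v$, the representative of $v$ towards $w$ is one of the two representatives of $w$ away from $v$.

\emph{Case 1: $m<m_0$.}
Take $\ell=1$.
Every violated probe contains a bad pair.
Let $U$ be the set of internal vertices of $\T_0$ with no bad pair among their representatives.
A vertex lies on the path between any two of its representatives, so the number $z$ of internal vertices outside $U$ is at most $4Dm$.
For $v\in U$ let $\mu(v)$ be the median in $\T$ of its three representatives, and let $\mu$ fix the leaves.

For distinct $v,w\in U$, let $W_{vw}$ be the path in $\T$ between the two representatives of $v$ away from $w$.
This pair and the corresponding pair at $w$ form a probe with no bad pair, so
\begin{equation}\label{eq:disjoint}
W_{vw}\cap W_{wv}=\emptyset .
\end{equation}
Since $\mu(v)$ is an internal vertex on $W_{vw}$, the map $\mu$ is injective.

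Call an edge $vw$ of $\T_0$ \emph{good} if $\mu$ is defined at both ends, and let its \emph{image} be the path in $\T$ from $\mu(v)$ to $\mu(w)$.
If $v\in U$, the image is an initial segment of the path from $\mu(v)$ to the representative of $v$ towards $w$.
This is immediate when $w$ is a leaf.
Otherwise the representatives of $v$ and $w$ are $\{a,a',b\}$ and $\{a,b,b'\}$, the tree $\T$ displays $aa'|bb'$, and the image is the central path of this quartet.

It follows that the images of good edges have no edges in common.
Indeed, if two good edges meet at $v$, their images leave $\mu(v)$ in different directions.
If they do not meet and $v,w$ are their nearest ends, their images lie in $W_{vw}$ and $W_{wv}$, and (\ref{eq:disjoint}) applies.

There are at least $2L-3-3z$ good edges, and $\T$ has $2L-3$ edges.
Hence at most $3z$ images contain more than one edge.
Extend $\mu$ to a bijection between the vertex sets.
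Then $\T$ is obtained from $\T_0$ by deleting at most $6z$ edges and adding as many, which takes $O(Dm\log L)$ bits to describe.
In particular $m=0$ would force $\T=\T_0$, so $m\ge1$.

\emph{Case 2: $m=m_0$.}
Let the last bridge kept have $\ell_0$ edges, and take $\ell=\min(\ell_0,\log L)$.
Here $L\le m\log L$.
If $\ell_0\ge\log L$, we simply write out $\T$ in $O(L\log L)$ bits.
So suppose $\ell=\ell_0$.
By the order of selection, a violated probe with no bad pair has a bridge of at most $\ell$ edges.

The close pairs form a connected graph on the leaves, because the representatives of adjacent internal vertices overlap and every leaf is a representative.
Deleting the bad pairs leaves at most $2m+1$ components.
Let $S$ be the subgraph of $\T$ consisting of the leaves and the paths of the remaining close pairs.
It too has at most $2m+1$ components.
Contracting them gives a tree whose other vertices all have degree three, so at most $4m$ edges of $\T$ lie outside $S$.

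Label each edge of $\T$ with a leaf, as follows.
A pendant edge receives its own leaf.
Any other edge of $S$ receives an end of a remaining close pair whose path contains it.
The other edges are labelled arbitrarily.
For adjacent edges of $S$, the paths of the corresponding close pairs meet in $\T$.
In $\T_0$ these paths either meet or form a violated probe with no bad pair.
The two labels are therefore at most $\ell+4D$ edges apart in $\T_0$, and given one there are at most $2^{\ell+4D}$ possibilities for the other.

Root $\T$ at the pendant edge of leaf $1$ and write down its unlabelled shape in $O(L)$ bits.
Then give the label of each edge relative to that of its parent, in $O(\ell+D)$ bits.
For at most $12m$ edges, either the edge or its parent is outside $S$; flag these and give their labels in full.
This determines $\T$ and uses $O(L(\ell+D)+m\log L)=O(Dm\ell\log L)$ bits.
\end{proof}

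\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Lambda=f^{-2}\log(L/\delta)+L/f+L\log L$.
We use $4n$ blocks, where $n\ge C_1^D\Lambda$ and $C_1$ is a sufficiently large constant.

\emph{The preliminary tree.}
From the first $n$ blocks compute a tree $\T_0$ by the method of (\ref{eq:pilot}).
If it fails to produce a binary tree of depth at most $D$ within its time bound, return a uniformly random tree.
Otherwise, for each alternative of each probe, select a witness with the largest average on these blocks.
We now condition on the first $n$ blocks and apply Theorem~\ref{thm:engine} to the rest, with $\TT_0=\{\T_0\}$ and $\epsilon=\delta/3$.

\emph{The indicator.}
For a selected witness $h$, let $\ell_h$ be the number of edges in the bridge of its probe.
Let $G=1$ exactly when
\begin{align}
\av{h}&\ge\frac\gamma4(f\ell_h)^* &&\text{for all selected }h,\label{eq:g1}\\
\av{hh'}&\le\frac{20(k+1)}{\gamma}\big(\av h+\av{h'}\big)&&\text{for all selected $h,h'$ of separated probes.}\label{eq:g2}
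\end{align}

\emph{The weights and statistics.}
For $\T\ne\T_0$ take $\mathcal F_\T$, $m$ and $\ell$ from Lemma~\ref{lem:code}, and let $q_\T=\epsilon2^{-\omega}$, where $\omega$ is the length of the word for $\T$.
Kraft's inequality gives $\sum q_\T\le\epsilon$.
Let $H$ be the sum, over $\mathcal F_\T$, of the selected witnesses against the alternatives displayed by $\T$.
Put $s=(f\ell)^*$, $\nu=2^{8D+1}$ and
\[
Y_\T=\lambda H,\qquad \lambda=\frac{\gamma}{1000(k+1)}\min\Big(\frac s\nu,\frac1m\Big).
\]
Then $|Y_\T|\le1/12$, and $Y_\T$ has mean zero whenever $P$ fits $\T$.

\emph{Verification of (\ref{eq:evidence}).}
If the path of a close pair shares an edge with that of $\{a,a'\}$, both its leaves are within $4D$ edges of $a$.
There are at most $2^{8D}$ such pairs.
Since the probes in $\mathcal F_\T$ share no close pairs, each is separated from all but at most $\nu$ of them, counting itself.
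When $G=1$, conditions (\ref{eq:g1}) and (\ref{eq:g2}) therefore give $\av H\ge m\gamma s/4$ and
\[
\av{H^2}\le\nu m+\frac{40(k+1)m}{\gamma}\av H\le\Big(\frac{4\nu}{\gamma s}+\frac{40(k+1)m}{\gamma}\Big)\av H .
\]
Thus $10\lambda\av{H^2}\le\av H/2$, and
\begin{equation}\label{eq:gain}
n\av{Y_\T-10Y_\T^2}\ge\frac{n\lambda m\gamma s}{8}\ge C^{-D}C_1^D\,\Lambda\min(ms^2,s).
\end{equation}
We claim that
\begin{equation}\label{eq:three}
\Lambda\min(ms^2,s)\ge\max\big(\log(L/\delta),\tfrac12m\ell\log L\big).
\end{equation}
The first bound follows from $\min(ms^2,s)\ge f^2$.
For the second, recall that $\ell\le\log L$ and $m\log L\le2L$.
If $s=f\ell$, the first term of $\Lambda$ gives $\Lambda ms^2\ge m\ell\log L$, and the second gives $\Lambda s\ge L\ell$.
If $s=1$, the third term gives $\Lambda\ge L\ell$.
This proves (\ref{eq:three}).

By Lemma~\ref{lem:code}, $\log(2/q_\T)\le\log(6/\delta)+CDm\ell\log L$.
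For large $C_1$, (\ref{eq:gain}) and (\ref{eq:three}) now imply (\ref{eq:evidence}).
Nothing so far has assumed anything about $P$ or the correctness of $\T_0$.
The method is therefore unbiased.

\emph{Accuracy.}
Suppose the model lies in $\MM(f,D)$.
There are $O(L^4)$ witnesses.
By (\ref{eq:pilot}) and Hoeffding's inequality, with probability at least $1-\delta/3$ the tree $\T_0$ is correct and every witness average on the first $n$ blocks is within $\gamma f/4$ of its mean.
Every bridge has $t^*\ge f$, so by Lemma~\ref{lem:moments}(i) each selected witness then has mean at least $\gamma t^*/2$.

Given this, with probability at least $1-\delta/3$ all the $O(L^8)$ averages in (\ref{eq:g1}) and (\ref{eq:g2}) are within $\gamma f/4$ of their means.
Then $\av h\ge\gamma t^*/4$, which implies (\ref{eq:g1}).
For separated probes, Lemma~\ref{lem:moments}(ii) gives $\av{h_1h_2}\le5(k+1)(t_1^*+t_2^*)$, which implies (\ref{eq:g2}).
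So $\E G\ge1-\delta/3$, and the method succeeds with probability at least $(1-\delta/3)^3\ge1-\delta$.

\emph{Running time.}
The functions $G$ and $Y_\T$ can be evaluated in polynomial time.
To draw a tree with probability $2^{-\omega}$, generate a random bit string as long as the bound on the longest word, and decode it.
Keep the result only if it is a tree other than $\T_0$ whose own word is a prefix of the string.
The last part of Theorem~\ref{thm:engine} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
Use $4n$ blocks, with $n\ge C_1^Df^{-2}(L\log L+\log(1/\delta))$.
Let $\TT_0$ consist of the trees for which all witnesses against all displayed quartets have average below $\gamma f/2$ on the first $n$ blocks.
If $\TT_0$ is empty, return a uniformly random tree.
For $\T\notin\TT_0$ choose a witness $h_\T$ responsible for its exclusion.
Set $Y_\T=\gamma fh_\T/80$, $\epsilon=\delta/3$ and $q_\T=\epsilon/|\TT|$, and let $G=1$ when $\av{h_\T}\ge\gamma f/4$ for all such $\T$.
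When $G=1$ the left side of (\ref{eq:evidence}) is at least $n\gamma^2f^2/640$, so Theorem~\ref{thm:engine} gives an unbiased method.

Each of the two sets of witness averages is within $\gamma f/8$ of the means with probability at least $1-\delta/3$.
When both are, $G=1$ and $\TT_0$ contains the true tree.
It remains to see that $\TT_0$ then excludes any $\T$ lacking a true split $A|B$ of length at least $f$.
Define close pairs in the true tree.
The pairs of representatives pointing away from the edge for $A|B$ connect $A$, and they connect $B$.
The subtrees of $\T$ spanned by $A$ and by $B$ meet, so $\T$ violates a probe whose bridge contains that edge.
By Lemma~\ref{lem:moments}(i), some witness against a quartet displayed by $\T$ has mean at least $\gamma f$, and $\T\notin\TT_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Parts (ii) and (iii) rest on one observation.
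If $P'\ge\rho P$ pointwise, then for every tree
\begin{equation}\label{eq:change}
\beta_{P'}(\T)\ge\rho^N\beta_P(\T).
\end{equation}
We will find such a $P'$ on which many trees must be equally probable.

Let $\T$ be the caterpillar with internal vertices $v_2,\ldots,v_{L-1}$ in order.
Leaf $a$ is attached to $v_a$, except that leaves $1$ and $L$ are attached to $v_2$ and $v_{L-1}$.
This tree has depth $2$.
Call $v_av_{a+1}$ \emph{short} when $a$ is even.
There are $j=\lfloor(L-2)/2\rfloor\ge19$ short edges, and no two meet.
Give them length $f$, and give all other edges length $g$.
The root state is uniform, and an edge of length $t$ copies the state with probability $e^{-t/(k-1)}$ and otherwise draws a uniform state.
This model lies in $\MM(f,D)$.
Let $P$ be its distribution and put $\theta=e^{-g/(k-1)}$.

\begin{proof}[Proof of (i)]
For each short edge $v_av_{a+1}$, exchange the labels $a$ and $a+1$.
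This gives $j$ models $P_a$ in $\MM(f,D)$ on distinct trees.
Consider the four vertices adjacent to the short edge.
Their joint probabilities under $P$ and $P_a$ differ by at most $f$, since the two models agree when the edge copies the state.
These probabilities are at least $((1-\theta)/k)^4$.
The leaf states are generated from the four states in the same way in both models, so the Kullback--Leibler divergence of $P_a$ from $P$ is at most $Cf^2$.
Fano's inequality gives $\frac12\log j\le CNf^2+\log2$, and (i) follows.
\end{proof}

Say that a distribution has \emph{correlations} $(c_{ab})$ if its pairwise marginals are
\[
\Pr(x_a=i,\,x_b=i')=k^{-2}\big(1+c_{ab}(k\mathbf 1[i=i']-1)\big).
\]
For a single pair this is a distribution whenever $-1/(k-1)\le c_{ab}\le1$.
Correlations combine linearly under mixing.

\begin{lem}\label{lem:realize}
There is $\alpha>0$, depending only on $k$ and $g$, such that every symmetric array with $|c_{ab}|\le\alpha|a-b|\theta^{|a-b|/2}$ for $a\ne b$ gives the correlations of some distribution.
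\end{lem}

\begin{proof}
Put $w_d=(k-1)\alpha d\,\theta^{d/2}$ and choose $\alpha$ so that $2\sum_{d\ge1}w_d\le1$.
For each $d$, the pairs $\{a,a+d\}$ can be divided into two matchings.
Choose each of these matchings with probability $w_d$, and the empty matching with the remaining probability.
Give each matched pair the correlation $c_{ab}/w_d$, which has modulus at most $1/(k-1)$.
Let unmatched taxa be uniform, and let all matched pairs and unmatched taxa be independent.
The mixture has the required correlations.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $c_{ab}$ be the correlations of $P$; each is the product of the copying probabilities along a path.
Let $c^0_{ab}$ be the correlations after all short edges are contracted.
The path from $a$ to $b$ contains at most $|a-b|$ short edges and at least $|a-b|/2$ others.
Hence
\[
0\le c_{ab}\le c^0_{ab}\le\theta^{|a-b|/2},\qquad c^0_{ab}-c_{ab}\le f|a-b|\,\theta^{|a-b|/2}.
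\]

By Lemma~\ref{lem:realize} there is a distribution $R$ with correlations $-\alpha c_{ab}$.
Under $P'=(\alpha P+R)/(1+\alpha)$ the taxa are pairwise independent.
All its sub-flattenings have rank one, so it fits every tree and an unbiased method has uniform output.
By (\ref{eq:change}),
\[
\frac1{(2L-5)!!}\ge\frac12\Big(\frac{\alpha}{1+\alpha}\Big)^N,
\]
and $N\ge cL\log L$.

Next put $\zeta=f/(\alpha(1-\theta^2))$.
If $\zeta>1/2$, then $L/f\le CL$ and we are done.
Otherwise take $R'$ with correlations $\alpha(c^0_{ab}-c_{ab})/f$, again by Lemma~\ref{lem:realize}.
Let $\tilde P$ be obtained from $P$ by placing identity matrices on the pendant edges, so that its correlations are $c_{ab}/\theta^2$.
Then
\[
P''=(1-\zeta)P+\zeta\theta^2\tilde P+\zeta(1-\theta^2)R'
\]
has correlations $c^0_{ab}$, and so has the sub-flattenings of the contracted model.
It fits all $3^j$ resolutions of the contracted tree, including $\T$.
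Unbiasedness and (\ref{eq:change}) give
\[
3^{-j}\ge\beta_{P''}(\T)\ge\tfrac12(1-\zeta)^N\ge\tfrac12e^{-2\zeta N},
\]
and $N\ge cL/f$.
\end{proof}

\begin{proof}[Proof of (iii)]
Having uniform $r$-taxon marginals imposes at most $(kL)^r$ linear equations on a non-negative array.
An extreme solution $R$ is therefore supported on at most $(kL)^r$ patterns.
Identify the states with $\mathbb Z/k\mathbb Z$ and translate $R$ so that its largest atom is at zero.
The convolution $P'=P*R$ has uniform $r$-taxon marginals and satisfies $P'\ge(kL)^{-r}P$.
By (\ref{eq:change}), $1/(2L-5)!!\ge\frac12(kL)^{-rN}$, which gives $N\ge cL/r$.
\end{proof}

\end{document}
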